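# Solving Nonlinear Monotone Systems with Large Spectral Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonlinear counterpart of linear systems with $k$ large singular values. Let $G:\mathbb R^d\to\mathbb R^d$ be $\mu$-strongly monotone and $\Lambda$-Lipschitz. Suppose that at almost every point its Jacobian has at most $k$ singular values above $\kappa\mu$, where $\kappa\ge1$. The outlying singular vectors are unknown and may change from point to point. Our deterministic algorithm reduces the distance to the root of $G$ from $R$ to $\epsilon$ with

$$O\big((1+k\log(\Lambda/\mu))\,\kappa\log(R/\epsilon)\big)$$

exact evaluations of $G$, in any dimension. It extends to constrained variational inequalities at a logarithmic cost.

The bound is optimal up to logarithmic factors. In high dimension, for $\kappa\ge 6$ and $\Lambda\ge(k+1)\kappa\mu$, every randomized algorithm needs $\widetilde\Omega((k+1)\kappa)$ queries, even if each query also returns the Jacobian. Linear systems need only $\widetilde O(k+\kappa)$ matrix-vector products. Finally, when the Jacobian has a known sparsity pattern with $O(1)$ entries per row and column, $k$ can be removed from the leading term of the running time.

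## 1 Introduction

A linear system that is well conditioned apart from $k$ large singular values is much easier than its condition number suggests. In exact arithmetic, Krylov methods spend one extra iteration on each outlier [AL86]. Randomized preconditioning does better still, both for dense matrices [DY24, DS25] and, by the work of Liu, Nguyen, Peng, and Yang [LNPY26], for normal equations with sparse rows. These results belong to a program of describing the cost of a system through its whole spectrum [ABB+26, Section 2.4].

Many of the linear systems that motivate this program are single steps of a nonlinear computation, such as fitting a model, finding an equilibrium, or taking an implicit time step. The outliers then belong to a Jacobian. Fast linear solvers make each Newton step cheaper, but they do not bound the number of steps. Their techniques also do not transfer directly, since a subspace or preconditioner computed at one point need not be useful at the next.

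We ask for the complexity of the nonlinear problem itself. We consider

$$G(x)=0,\qquad\text{where}\qquad \langle G(x)-G(x'),x-x'\rangle\ge\mu\|x-x'\|^2\quad\text{for all }x,x'\in\mathbb R^d .$$

Such a map is called *$\mu$-strongly monotone*, or *monotone* if $\mu=0$. The model contains normal equations, convex minimization, convex-concave saddle points, and monotone games. For an integer $m\ge1$, let $\mathcal M(L,m)$ be the class of Lipschitz monotone maps $G:\mathbb R^d\to\mathbb R^d$ whose Jacobians satisfy

$$\sum_{j=1}^d\log_+\frac{\sigma_j(DG(x))}{L}\le m\qquad\text{for almost every }x\in\mathbb R^d. \tag{1}$$

If $\sigma_{k+1}(DG)\le L$ and $\sigma_1(DG)\le\Lambda$ with $\Lambda\ge L$, then (1) holds with $m=1+\lceil k\log(\Lambda/L)\rceil$. We assume no common outlier subspace and no continuity of the Jacobian.

For an example, take convex, Lipschitz, $L$-smooth functions $f_1,\dots,f_{k+1}$, and let $G$ be the gradient of $\tau\log\sum_ie^{f_i/\tau}$. It has up to $k$ outliers of order $1/\tau$, and their directions turn with the gradients $\nabla f_i(x)$.

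The main idea is to control volumes instead of subspaces. Condition (1) limits how much a proximal equation for $G$ can expand volume. If Gaussian noise is added to the right-hand side of that equation, the solution therefore keeps almost all of the entropy of the noise. We use this to show that a suitable cutting-plane method behaves as if the dimension were $O(m)$.

**Theorem 1.1** (Main theorem)**.** *Let $G\in\mathcal M(L,m)$ be $\mu$-strongly monotone with $\mu>0$ and $\kappa=L/\mu\ge1$, and let $x^*$ be its root. There is a deterministic algorithm which, given $L,m,\mu$, a point $x_0$, a bound $R\ge\|x_0-x^*\|$, and $\epsilon\in(0,R/2]$, outputs $\widetilde x$ with $\|\widetilde x-x^*\|\le\epsilon$ after*

$$O\big(m\kappa\log(R/\epsilon)\big)$$

*evaluations of $G$. It performs $O(dm)+\mathrm{poly}(m)$ arithmetic operations per evaluation.*

The theorem assumes exact evaluations and exact real arithmetic. Its absolute constants are large and have not been optimized. Theorem 6.1 extends the query bound to variational inequalities over any closed convex set, and to $\mu=0$.

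For linear systems, the costs of the outliers and of the bulk add. For nonlinear systems they must multiply. Call an oracle *local* if its answer at $x$ is the same for any two maps that agree near $x$. A local oracle may return the value and all existing derivatives.

**Theorem 1.2** (Lower bound)**.** *There is an absolute constant $C$ with the following property. For every even $n\ge4$, all $\mu,R>0$, and all $d\ge Cn^4\log^5n$, there is a distribution over Lipschitz, $\mu$-strongly monotone maps on $\mathbb R^d$ with $\|x^*\|\le R$ and*

$$\sigma_j(DG(x))\le\mu\Big(3+\frac{Cn\log^4n}{j}\Big)\qquad\text{for all $j$ and almost every $x$},$$

*on which any randomized algorithm making $n/2$ queries to a local oracle outputs a point within $R/6$ of $x^*$ with probability at most $1/4$.*

The two theorems determine the complexity of every singular value profile, up to logarithms.

**Corollary 1.3** (Every profile)**.** *Let $\theta_1\ge\theta_2\ge\cdots\ge6\mu>0$ be an infinite sequence, and put*

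$$Q=\min_{j\ge1}\ j\,\theta_j/\mu .$$

*Consider Lipschitz, $\mu$-strongly monotone maps with $\sigma_j(DG)\le\theta_j$ almost everywhere, for all $j$. To reduce the distance to the root from $R$ to $R/6$, $O(Q\log(\theta_1/\mu))$ evaluations suffice in every dimension. In dimension at least $\mathrm{poly}(Q)$, randomized algorithms need $\Omega(Q/\log^4Q)$ local queries.*

The profile $\theta_j=L\max\{1,(k+1)/j\}$ has $k$ outliers, satisfies (1) with $m=k+1$, and has $Q=(k+1)\kappa$. For $\kappa\ge6$, the factor $m\kappa$ in Theorem 1.1 is therefore optimal up to $O(\log^4(m\kappa))$.

As in the linear case, access to individual sparse equations gets around the black-box bound.

**Theorem 1.4** (Sparse systems)**.** *Let $G$ be $\mu$-strongly monotone and $\Lambda$-Lipschitz, with $\sigma_{k+1}(DG)\le L=\kappa\mu$ almost everywhere and $0<\mu\le L\le\Lambda$. Suppose each coordinate $G_i$ depends on a known set of at most $s$ variables and can be evaluated in $O(s)$ operations, and each variable occurs in at most $s$ coordinates. Given these parameters and $x_0,R,\epsilon$ as in Theorem 1.1, a deterministic algorithm finds a point within $\epsilon$ of the root in*

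$$O\Big(\big(ds+\mathrm{poly}(k,s,\log(\Lambda/\mu))\big)\sqrt s\,\kappa\log(R/\epsilon)\Big)$$

*arithmetic operations.*

**Comparison.** The two classical approaches to monotone systems are extragradient methods [Kor76, Nem04] and cutting-plane methods [NY83, NOR10]. The first pays polynomially for the largest outlier, and the second pays for the ambient dimension. We know of no earlier bound for monotone systems under (1) that avoids both costs.

| Method | Queries | Comment |
|---|---|---|
| CG on the normal equations | $\widetilde O(k+\kappa)$ | Linear maps only; uses the transpose. |
| Extragradient | $\widetilde O(\Lambda/\mu)$ | Polynomial in the outlier size. |
| Cutting planes | $\widetilde O(d)$ | Linear in the dimension. |
| This work, upper bound | $\widetilde O((k+1)\kappa)$ | Deterministic; values of $G$ only. |
| This work, lower bound | $\widetilde\Omega((k+1)\kappa)$ | High dimension, $\kappa\ge6$, $\Lambda\ge(k+1)\kappa\mu$. |

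Table 1: Query bounds for $\mu$-strongly monotone maps with $\sigma_1(DG)\le\Lambda$ and $\sigma_{k+1}(DG)\le\kappa\mu$. The first three rows are explained in Appendix A.

**When does spectral decay help?** Take $\theta_j=\mu(6+Kj^{-a})$ with $K\ge1$ and fixed $a>0$. Then $Q=\Theta(K)$ for $a\le1$ and $Q=\Theta(K^{1/a})$ for $a\ge1$. So the extragradient method remains nearly optimal until the singular values decay faster than $1/j$. Linear systems benefit from every $a>0$: the Krylov bound is $\widetilde O(K^{1/(1+a)})$.

**Related work.** Liu, Zhao, Xu, Yue, and Fang [LZX+23] use pointwise decay of Hessian eigenvalues to speed up minimization. Beyond quadratics, their bounds depend polynomially on a Lipschitz constant of the Hessian. Zhang and Sra [ZS25] and Lin and Zhang [LZ26] treat convex functions with $k$ unknown smooth pieces, the latter with $O(k\sqrt{L/\mu}\log(1/\epsilon))$ queries. These analyses use the fact that two of any $k+1$ iterates lie in the same piece. Cutting-plane methods have also been adapted to a given low-dimensional block of a saddle-point problem [FG26], and to a working subspace discovered during convex minimization [Gla26].

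Several of our tools are borrowed. The cutting-plane routine is a regularized form of the method of inscribed ellipsoids [TKE88], and it outputs an accuracy certificate in the sense of [NOR10]. The outer loop is a hybrid proximal extragradient scheme [SS99, MS10]. Solving a randomly perturbed equation is known in sampling as randomize-then-optimize [BSHL14]; here it occurs only in the analysis. The lower bound hides a chain of coordinates by a random rotation, as in [NY83, WS17, CDHS20]. Confining the expensive solves to active coordinates follows [LNPY26]. The main new ingredients are the volume bound of Lemma 4.2 and the hard map of Section 7.1.

### 1.1 Roadmap of the paper

Section 2 collects standard facts, and Section 3 outlines the argument. Section 4 proves the volume bound. Section 5 uses it to certify one proximal step with $O(m)$ evaluations, and Section 6 combines these steps to prove Theorem 1.1. Section 7 proves the lower bound and Corollary 1.3. Section 8 treats sparse systems.

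## 2 Preliminaries

### 2.1 Notations

Vector norms are Euclidean. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms, and singular values are listed in decreasing order. We write $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$, $\Pi_E$ for the orthogonal projection onto $E$, and $\Delta_n$ for the probability simplex in $\mathbb R^n$. Logarithms are natural, $t_+=\max\{t,0\}$, and $\log_+t=(\log t)_+$. The notations $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors in $k$, $\Lambda/\mu$, and $R/\epsilon$.

Every map in $\mathcal M(L,m)$ is $e^mL$-Lipschitz. The class is invariant under translations and grows with $m$.

For a nonempty closed convex set $X$, a *solution* of the variational inequality $\mathrm{VI}(G,X)$ is a point $x^*\in X$ with $\langle G(x^*),u-x^*\rangle\ge0$ for all $u\in X$. For $X=\mathbb R^d$ this means $G(x^*)=0$.

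**Access model.** Operation counts refer to a real RAM with square roots and logarithms. For a general set $X$ we bound only the number of evaluations of $G$. The steps between evaluations are then convex programs over $X$.

### 2.2 Analytic and Algorithmic Primitives

**Lemma 2.1** (Existence of solutions; see [FP03])**.** *Let $F$ be continuous. If $X$ is compact, then $\mathrm{VI}(F,X)$ has a solution. If $F$ is $\mu$-strongly monotone with $\mu>0$, then $\mathrm{VI}(F,X)$ has a unique solution for every $X$. In that case $F$ is a bijection with a $(1/\mu)$-Lipschitz inverse.*

**Lemma 2.2** (Gaussian Poincaré inequality; see [BLM13])**.** *If $\xi$ is a standard Gaussian vector and $f$ is a Lipschitz vector-valued map, then $\mathbb E\|f(\xi)-\mathbb Ef(\xi)\|^2\le\mathbb E\|Df(\xi)\|_F^2$.*

**Lemma 2.3** (Entropy bounds; see [CT06])**.** *Let $\mathsf H$ denote differential entropy, and put $\mathsf H_0=\frac12\log(2\pi e)$.*

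1. *Entropy is subadditive over coordinates.*
2. *A vector in $\mathbb R^r$ with covariance at most $I$ has entropy at most $r\mathsf H_0$, with equality for the standard Gaussian.*
3. *A real variable with $\mathbb E|Y|\le c$ has entropy at most $\log(2ec)$.*

**Lemma 2.4** (Ellipsoid method; see [GLS88])**.** *Let $\varphi$ be a convex function, given by a first-order oracle, on a convex set $\mathcal K\subseteq\mathbb R^n$, given by a separation oracle. Suppose $\mathcal K$ lies in a known ball of radius $R_1$ and $\{u\in\mathcal K:\varphi(u)\le c\}$ contains a ball of radius $R_0$. After $\mathrm{poly}(n)\log(2R_1/R_0)$ oracle calls and operations, the best feasible point visited by the ellipsoid method has value at most $c$.*

## 3 Overview

**Proximal steps.** The proximal point method with step size $\eta=\Theta(1/L)$ needs $O(\kappa)$ steps to halve the distance to the root. Each step solves an equation for

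$$F(x)=x-y+\eta G(x).$$

This map is $1$-strongly monotone, and apart from the outliers its Jacobian is close to the identity. It suffices to solve each step to constant relative accuracy with $O(m)$ evaluations.

**A potential with no dimension.** A query at $x_t$ confines the solution to the halfspace $\langle F(x_t),x_t-x\rangle\ge0$. Among the ellipsoids inside all these halfspaces, we choose the one closest to a small ball around $y$, and we query its center. Closeness is measured by the relative entropy of the associated Gaussians, so directions that no cut has touched cost nothing. Each query raises this potential by $1/10$.

**The volume bound.** We must show that the potential stays below $T/20$ for $T=O(m)$ rounds, unless the step has already been solved. Restrict $F$ to a subspace of dimension $O(T)$ that contains all queries and answers, and let $z$ solve the equation with a Gaussian right-hand side. By (1), $z$ has nearly Gaussian entropy. By monotonicity, $z$ has small mean absolute deviation along each cut normal, once that normal is divided by its slack. These two facts bound the volume spanned by any subset of the normalized cut normals, which yields an ellipsoid of small potential.

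**The lower bound.** We build a monotone map that reveals one hidden coordinate per query, although its Jacobian has polylogarithmic nuclear norm almost everywhere. Its values are probability vectors $p$. The sensitivity of coordinate $i$ is roughly $p_i/(1/n+\sum_{j\ge i}p_j)$, and these ratios always sum to $O(\log n)$. The large singular values thus move along the chain as the algorithm advances.

## 4 Gaussian Perturbation and Volume Bounds

This section contains the only use of condition (1) beyond the Lipschitz bound $e^mL$.

### 4.1 Restriction to a Subspace

A proper subspace has measure zero, so restricting (1) to it requires a limiting argument.

**Lemma 4.1** (Restricted determinant)**.** *Let $G\in\mathcal M(L,m)$, $\eta>0$, and $F(x)=x+\eta G(x)$. Let $E$ be a subspace of dimension $r$, and define $F_E:E\to E$ by $F_E(x)=\Pi_EF(x)$. Then $F_E$ is $1$-strongly monotone and $(1+\eta Le^m)$-Lipschitz, and $\det DF_E\le e^{m+\eta Lr}$ almost everywhere on $E$.*

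*Proof.* Put $b=m+\eta Lr$. For $\zeta\in E^\perp$, define $F_\zeta(x)=\Pi_EF(x+\zeta)$ on $E$. Every $F_\zeta$ has the first two properties.

By Fubini's theorem, for almost every $\zeta$, the map $G$ is differentiable and satisfies (1) at $x+\zeta$ for almost every $x\in E$. At such points,

$$\sigma_j(DF_\zeta)\le1+\eta\,\sigma_j(DG)\le(1+\eta L)\max\{1,\sigma_j(DG)/L\},$$

so $\det DF_\zeta\le e^b$. Hence $\mathrm{vol}\,F_\zeta(U)\le e^b\,\mathrm{vol}\,U$ for every open $U\subseteq E$.

Take a sequence of such $\zeta$ tending to $0$. For $x\in U$,

$$\|F_\zeta^{-1}(F_0(x))-x\|\le\|F_0(x)-F_\zeta(x)\|\to0,$$

so $F_0(x)$ eventually lies in $F_\zeta(U)$. Fatou's lemma gives $\int_U\det DF_0=\mathrm{vol}\,F_0(U)\le e^b\,\mathrm{vol}\,U$. Since $U$ is arbitrary and $F_0=F_E$, the claim follows. □

### 4.2 The Volume Bound

Throughout this subsection, $F:\mathbb R^r\to\mathbb R^r$ is Lipschitz and $1$-strongly monotone, with $\det DF\le e^b$ almost everywhere and $b\ge0$. Fix a noise level $\nu>0$, let $\xi$ be a standard Gaussian vector, and put

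$$w(a)=\mathbb E\,F^{-1}(a+\nu\xi).$$

**Lemma 4.2** (Volume bound for normalized cuts)**.** *Fix $a\in\mathbb R^r$ and $\delta\ge\nu^2(\frac14+\sqrt{2br})$. Write $w=w(a)$ and*

$$q(x)=\langle F(x)-a,\,x-w\rangle,\qquad v(x)=\frac{F(x)-a}{q(x)+2\delta}.$$

1. *For every $x$, we have $q(x)\ge\|x-w\|^2-\delta$.*
2. *For all points $x_1,\dots,x_t$ and all $\tau>0$,*
$$\log\det\Big(I+\tau\sum_{j=1}^tv(x_j)v(x_j)^\top\Big)\le2b+\frac{7\tau t}{\nu^2}.$$

*Proof.* Replacing $F$ by $F(\nu\,\cdot)/\nu$ reduces to the case $\nu=1$. Let $J=F^{-1}$ and $z=J(a+\xi)-w$, so that $\mathbb Ez=0$.

*The solution is close to the noise.* Strong monotonicity of $F$ gives

$$\langle J(u)-J(u'),u-u'\rangle\ge\|J(u)-J(u')\|^2. \tag{2}$$

Thus $J$ and $2J-I$ are $1$-Lipschitz. The matrix $B=DJ$ satisfies $\|(I-B)u\|^2\le\|u\|^2-\|Bu\|^2$ for all $u$. Since $F$ is bi-Lipschitz, $\det B\ge e^{-b}$ almost everywhere. Therefore

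$$\|I-B\|_F^2\le\sum_i\big(1-\sigma_i(B)^2\big)\le-2\log\det B\le2b.$$

Lemma 2.2 now gives $\mathrm{Cov}(z)\preceq I$ and $\mathbb E\|\xi-z\|^2\le2b$. By Cauchy–Schwarz, $Z=\langle\xi-z,z\rangle$ satisfies $\mathbb E|Z|\le\sqrt{2br}$.

*Deviation along one cut.* Fix $x$, and put $g=F(x)-a$ and $\widehat x=x-w$. Strong monotonicity at the points $x$ and $w+z$ reads $\langle g-\xi,\widehat x-z\rangle\ge\|\widehat x-z\|^2$. Expanding,

$$\langle g,z\rangle\le q(x)-\|\widehat x\|^2+\langle2z-\xi,\widehat x\rangle+Z. \tag{3}$$

Taking expectations proves part 1.

Because $2J-I$ is $1$-Lipschitz, Lemma 2.2 lets us write $\langle2z-\xi,\widehat x\rangle=\zeta\|\widehat x\|$ with $\mathbb E\zeta^2\le1$. Then (3) gives $\langle g,z\rangle\le q(x)+\zeta^2/4+|Z|$. The left side has mean zero, so

$$\mathbb E|\langle g,z\rangle|=2\,\mathbb E\langle g,z\rangle_+\le2\big(q(x)_++\delta\big)\le2\big(q(x)+2\delta\big).$$

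That is, $\mathbb E|\langle v(x),z\rangle|\le2$ for every $x$.

*Entropy.* Take $i$ linearly independent vectors among the $v(x_j)$. Let $U$ be their span, $W$ their Gram matrix, and $Y\in\mathbb R^i$ the vector of their inner products with $z$. By change of variables,

$$\mathsf H(z)=\mathsf H(\xi)+\mathbb E\log\det DJ(a+\xi)\ge r\mathsf H_0-b.$$

By Lemma 2.3, $\mathsf H(\Pi_{U^\perp}z)\le(r-i)\mathsf H_0$, and hence $\mathsf H(\Pi_Uz)\ge i\mathsf H_0-b$. The same lemma gives $\mathsf H(Y)\le i\log(4e)$. Since $\mathsf H(Y)=\mathsf H(\Pi_Uz)+\frac12\log\det W$, we obtain

$$\det W\le e^{2b}(8e/\pi)^i\le e^{2b}\,7^i.$$

For $A\subseteq\{1,\dots,t\}$, let $W_A$ be the Gram matrix of $(v(x_j))_{j\in A}$. Its determinant vanishes if these vectors are dependent. Expanding in principal minors,

$$\det\Big(I+\tau\sum_jv(x_j)v(x_j)^\top\Big)=\sum_A\tau^{|A|}\det W_A\le e^{2b}(1+7\tau)^t.$$

This proves part 2. □

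The next lemma chooses the mean $a$ so that $w(a)$ respects the constraints.

**Lemma 4.3** (Choice of the mean)**.** *For every nonempty compact convex set $K\subseteq\mathbb R^r$, there is $a$ with $w(a)\in K$ and $\langle a,x-w(a)\rangle\ge0$ for all $x\in K$.*

*Proof.* By (2), $F^{-1}$ is strongly monotone with modulus $\mathrm{Lip}(F)^{-2}$. The map $w$ is an average of translates of $F^{-1}$, so it is also continuous and strongly monotone. By Lemma 2.1, $w$ has a continuous inverse, and $\mathrm{VI}(w^{-1},K)$ has a solution $x^\circ$. Take $a=w^{-1}(x^\circ)$. □

## 5 Certifying a Proximal Step

Fix $G\in\mathcal M(L,m)$, a closed convex set $X$, a point $y\in X$, and a tolerance $h>0$. Set

$$\gamma=10^{-5},\qquad\eta=\frac{\gamma^4}{L},\qquad T=\frac m{\gamma^4},\qquad\lambda^2=\frac h{\gamma T},\qquad F(x)=x-y+\eta G(x).$$

Let $p$ be the solution of $\mathrm{VI}(F,X)$, and put $\rho=\|p-y\|$. The routine of this section succeeds under the *promise*

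$$\rho^2\le64h\qquad\text{and}\qquad\|F(p)\|\le e^m\sqrt h. \tag{4}$$

The second condition is automatic for $X=\mathbb R^d$, where $F(p)=0$.

### 5.1 Certificates

Given points $x_1,\dots,x_t\in X$, write $g_j=F(x_j)$ and

$$\begin{aligned}\phi_j(u)&=\langle g_j,x_j-u\rangle-\tfrac12\|x_j-u\|^2\\&=\eta\langle G(x_j),x_j-u\rangle+\tfrac12\|x_j-y\|^2-\tfrac12\|u-y\|^2.\end{aligned} \tag{5}$$

Each $\phi_j$ is $1$-strongly concave. Strong monotonicity and the definition of $p$ give $\langle g_j,x_j-p\rangle\ge\|x_j-p\|^2$, so

$$\phi_j(p)\ge\tfrac12\|x_j-p\|^2. \tag{6}$$

The *gap* of $\alpha\in\Delta_t$ is $\Gamma(\alpha)=\max_{u\in X}\sum_j\alpha_j\phi_j(u)$. By the minimax theorem, the smallest gap is

$$\Gamma_t=\max_{u\in X}\min_{j\le t}\phi_j(u),$$

which is nonincreasing in $t$.

**Lemma 5.1** (Progress from a small gap)**.** *Let $y^+$ attain the maximum in $\Gamma(\alpha)$. For every $u\in X$,*

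$$\eta\sum_j\alpha_j\langle G(x_j),x_j-u\rangle+\frac{\rho^2}4\le2\Gamma(\alpha)+\frac12\|u-y\|^2-\frac12\|u-y^+\|^2.$$

*Proof.* Strong concavity gives $\sum_j\alpha_j\phi_j(u)\le\Gamma(\alpha)-\frac12\|u-y^+\|^2$. By (6), $\sum_j\alpha_j\|x_j-p\|^2\le2\Gamma(\alpha)$. Since $\rho^2\le2\|x_j-y\|^2+2\|x_j-p\|^2$, it follows that

$$\frac12\sum_j\alpha_j\|x_j-y\|^2\ge\frac{\rho^2}4-\Gamma(\alpha).$$

Substitute both bounds into the second form of (5). □

### 5.2 The Ellipsoid Potential

For $c\in\mathbb R^d$ and positive definite $\Sigma$, define

$$\Psi(c,\Sigma)=\frac{\|c-y\|^2}{\lambda^2}+\mathrm{tr}(\Sigma-I)-\log\det\Sigma\ \ge0.$$

Let $\mathcal C_t$ be the set of pairs $(c,\Sigma)$ with $c\in X$ and

$$\langle g_j,x_j-c\rangle\ge\lambda\|g_j\|_\Sigma\qquad(1\le j\le t).$$

We call the left side the *slack* of cut $j$ at $c$. The condition says that the ellipsoid with center $c$ and shape $\lambda^2\Sigma$ satisfies every cut. Only its center has to lie in $X$. Let $\Psi_t=\inf_{\mathcal C_t}\Psi$, so that $\Psi_0=0$.

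The next proof adapts the midpoint argument for inscribed ellipsoids [TKE88].

**Lemma 5.2** (Each cut raises the potential)**.** *Suppose $(x_t,\Sigma_1)\in\mathcal C_{t-1}$ has potential at most $\Psi_{t-1}+1/10$, and $g_t\ne0$. Then $\Psi_t\ge\Psi_{t-1}+1/10$.*

*Proof.* Rescale so that $\lambda=1$. Suppose some $(c,\Sigma_2)\in\mathcal C_t$ has potential at most $\Psi_{t-1}+1/10$. Write $\Sigma_2=WW^\top$ and $\Sigma_1=WS^2W^\top$, with $S$ positive and diagonal. Put $\bar c=(x_t+c)/2$ and $u=(x_t-c)/2$, and let $\bar\Psi$ be the average of the two potentials.

For $j<t$, let $\widehat g=W^\top g_j$. The slacks of cut $j$ at $x_t$ and at $c$ are $a_1\ge\|S\widehat g\|$ and $a_2\ge\|\widehat g\|$. The slack at $\bar c$ is $\bar a=(a_1+a_2)/2$, and it satisfies

$$\bar a\ge\big\|\tfrac{I+S}2\,\widehat g\big\|,\qquad\bar a^2=a_1a_2+\langle g_j,u\rangle^2\ge\widehat g^\top S\widehat g+\langle g_j,u\rangle^2.$$

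Hence $\mathcal C_{t-1}$ contains both of the pairs

$$\big(\bar c,\ W(\tfrac{I+S}2)^2W^\top\big)\qquad\text{and}\qquad\big(\bar c,\ WSW^\top+uu^\top\big).$$

We compare their potentials with $\bar\Psi$ using three facts:

- Both $(\frac{I+S}2)^2$ and $S$ are at most $\frac{I+S^2}2$.
- The average of $\|x_t-y\|^2$ and $\|c-y\|^2$ is $\|\bar c-y\|^2+\|u\|^2$.
- The average of $\log\det\Sigma_1$ and $\log\det\Sigma_2$ is $\log\det(WSW^\top)$.

The two new potentials are therefore at most

$$\bar\Psi-\sum_i\log\frac{(1+S_{ii})^2}{4S_{ii}}\qquad\text{and}\qquad\bar\Psi-\log\big(1+u^\top(WSW^\top)^{-1}u\big),$$

respectively. Both are at least $\Psi_{t-1}\ge\bar\Psi-1/10$, and $e^{1/10}<9/8$. The summands in the first expression are nonnegative, so $S\preceq2I$. The second expression then gives $u^\top\Sigma_2^{-1}u<1/4$. Consequently

$$\langle g_t,x_t-c\rangle=2\langle g_t,u\rangle<\|g_t\|_{\Sigma_2},$$

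which contradicts $(c,\Sigma_2)\in\mathcal C_t$. □

**Lemma 5.3** (A large gap keeps the potential small)**.** *Assume (4). Let $1\le t\le T$, and let $x_1,\dots,x_t\in X$ be arbitrary. If $\Gamma_t>h$, then every $g_j$ is nonzero and $\Psi_t\le T/20$.*

*Proof.* Translate so that $y=0$. Let $\widehat u\in X$ maximize $\min_j\phi_j$. By (5), (6), and strong concavity,

$$\langle g_j,x_j-\widehat u\rangle\ge\Gamma_t\quad\text{for all }j,\qquad\|\widehat u-p\|^2\le2\Gamma_t. \tag{7}$$

In particular $g_j\neq0$. We now construct a pair in $\mathcal C_t$ of small potential.

*Applying the volume bound.* Let $E$ be the span of $p$ and all $x_j$ and $g_j$. Its dimension is $r\le3T$, and $F_E(x_j)=g_j$. By Lemma 4.1, $F_E$ is $2e^m$-Lipschitz and $\det DF_E\le e^b$ with $b=4\gamma^4T$. Choose

$$\nu^2=\frac h{18\gamma^2T},\qquad\delta=\frac h3.$$

These values are admissible in Lemma 4.2, because $\frac14+\sqrt{2br}\le6\gamma^2T$.

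Apply Lemma 4.3 to $F_E$ and $K=\mathrm{conv}\{p,x_1,\dots,x_t\}\subseteq X\cap E$. This gives $a\in E$ and $w\in K$. Let $q$ and $v$ be as in Lemma 4.2, and write $q_j=q(x_j)$, $v_j=v(x_j)$, and $v_0=a/\delta$. Since $\langle a,x_j-w\rangle\ge0$,

$$\langle g_j,x_j-w\rangle\ge q_j\ge-\delta. \tag{8}$$

Also $q(p)=\langle F(p),p-w\rangle-\langle a,p-w\rangle\le0$, so part 1 of Lemma 4.2 gives $\|p-w\|^2\le\delta$. Since $\|F_E^{-1}(a)-w\|\le\nu\sqrt r$, the promise implies

$$\|a\|\le\|F(p)\|+2e^m\big(\nu\sqrt r+\sqrt\delta\big)\le4e^m\sqrt h/\gamma. \tag{9}$$

*The pair.* Put $\vartheta=h/(2\Gamma_t)<1/2$ and

$$c=(1-\vartheta)w+\vartheta\widehat u\in X,\qquad\Sigma=\Big(I+16\lambda^2\sum_{j=0}^tv_jv_j^\top\Big)^{-1}.$$

By (7) and (8), the slack of cut $j$ at $c$ is at least

$$(1-\vartheta)q_j+\frac h2=\frac{q_j}2+\Big(\frac12-\vartheta\Big)q_j+\frac{3\delta}2\ge\frac{q_j+2\delta}2.$$

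On the other hand, $g_j=(q_j+2\delta)v_j+\delta v_0$ with $\delta\le q_j+2\delta$, and $\lambda\|v_i\|_\Sigma\le1/4$ for $0\le i\le t$. Thus $\lambda\|g_j\|_\Sigma\le(q_j+2\delta)/2$, and $(c,\Sigma)\in\mathcal C_t$.

*Its potential.* We have $\mathrm{tr}(\Sigma-I)\le0$. The center satisfies

$$\|c\|\le\rho+\sqrt\delta+\vartheta\sqrt{2\Gamma_t}\le10\sqrt h,$$

so $\|c\|^2/\lambda^2\le100\gamma T$. By part 2 of Lemma 4.2, the vectors $v_1,\dots,v_t$ contribute at most

$$2b+112\,T\lambda^2/\nu^2=8\gamma^4T+2016\gamma T$$

to $-\log\det\Sigma$. By (9), adding $v_0$ contributes at most

$$\log\big(1+16\lambda^2\|v_0\|^2\big)\le\log\big(1+2304\gamma e^{2m}\big)\le2m=2\gamma^4T.$$

The total is at most $2126\gamma T\le T/20$. □

### 5.3 The Cutting-Plane Routine

> **CertifyStep:** Certificate for one proximal step.
>
> **Input:** $G$, $X$, $L$, $m$, a point $y\in X$, and a tolerance $h>0$.
>
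> **Output:** failure, or points $x_j\in X$ and weights $\alpha$ with $\Gamma(\alpha)\le2h$, together with the maximizer $y^+$.
>
> **Guarantee:** the routine evaluates $G$ at most $T$ times, and it does not fail if (4) holds.
>
> **Description:**
>
> 1. For $t=1,\dots,T$, search for a pair in $\mathcal C_{t-1}$ of potential at most $T$. Whenever $\Psi_{t-1}\le T/20$, the search must return a pair of potential at most $\Psi_{t-1}+1/10$. If it returns nothing, go to Step 2. Otherwise let $x_t$ be the center of the pair, and evaluate $g_t=F(x_t)$.
> 2. Approximately minimize $\Gamma(\alpha)$ over weights on the queried points, with additive error at most $h$ whenever (4) holds.
> 3. Return the points, $\alpha$, and $y^+$ if $\Gamma(\alpha)\le2h$. Otherwise report failure.

**Lemma 5.4** (Proximal certificate)**.** *CertifyStep meets its guarantee. For $X=\mathbb R^d$, it can be implemented with $O(dm)+\mathrm{poly}(m)$ operations per evaluation.*

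*Proof.* Assume (4). Since $\Psi_0=0$, at least one point is queried. Suppose the smallest gap exceeds $h$ when Step 1 ends. Then it exceeded $h$ after every round, so Lemma 5.3 gives $\Psi_t\le T/20$ and $g_t\ne0$ throughout. All $T$ searches therefore succeed, and Lemma 5.2 gives $\Psi_T\ge T/10$, a contradiction. Hence the smallest gap is at most $h$, and Step 3 succeeds.

Now let $X=\mathbb R^d$, and maintain an orthonormal basis of $U=\mathrm{span}\{g_1,\dots,g_{t-1}\}$. Replace $c$ by $y+\Pi_U(c-y)$ and $\Sigma$ by $\Pi_U\Sigma\Pi_U+\Pi_{U^\perp}$. This preserves the constraints. It does not increase $\Psi$, by Fischer's determinant inequality. So the search can be done in the coordinates of $U$, in dimension at most $T$. Updating the basis and forming $x_t$ cost $O(dT)$.

Rescale so that $\lambda=1$ and all nonzero cut normals have unit length, and write $\Sigma=B^2$ with $B\succ0$. The search is then a convex program in $(c,B)$. If its value is at most $T/20$, its minimizer has $\|c-y\|\le\sqrt T$ and $e^{-O(T)}I\preceq B\preceq O(\sqrt T)I$.

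Multiplying this $B$ by $1-1/(100T)$ raises $\Psi$ by less than $1/20$ and leaves a margin of $e^{-O(T)}$ in every nontrivial constraint. Thus the feasible pairs within $1/10$ of optimal contain a ball of radius $e^{-O(T)}$. By Lemma 2.4, a fixed $\mathrm{poly}(T)$ number of operations suffices.

For Step 2, we have $y^+=y-\eta\sum_j\alpha_jG(x_j)$, and $\Gamma$ is an explicit convex quadratic in $\alpha$. Every query satisfies $\|x_j-y\|^2\le\lambda^2T=h/\gamma$. Under (4), the coefficients of $\Gamma$ therefore have size at most $e^{O(m)}h$. The $h$-optimal weights contain a copy of the simplex scaled by $e^{-O(m)}$, so Lemma 2.4 applies again. □

## 6 The Outer Iteration

The length $\rho$ of a proximal step is unknown, so we find a valid tolerance by doubling. The squared lengths have a bounded sum, and so the doubling costs only a constant factor overall.

### 6.1 Variational Inequalities

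> **OutlierSolve:** Averaged proximal iteration.
>
> **Input:** $G$, $X$, $L$, a point $x_0\in X$, a radius $R$, an integer $N\ge1$, and an integer $\bar m\ge m$.
>
> **Output:** a point $\bar x\in X$.
>
> **Guarantee:** see Theorem 6.1.
>
> **Description:**
>
> 1. Set $y_0=x_0$ and $h_0=R^2/(8N)$.
> 2. For $i=0,\dots,N-1$, run CertifyStep at $y_i$ with parameter $\bar m$ and tolerances $h=h_0,2h_0,4h_0,\dots$ until it succeeds. Set $y_{i+1}=y^+$ and $\bar x_i=\sum_j\alpha_jx_j$.
> 3. Return $\bar x=\frac1N\sum_i\bar x_i$.

**Theorem 6.1** (Monotone variational inequalities)**.** *Let $G\in\mathcal M(L,m)$ be $\mu$-strongly monotone with $\mu\ge0$. Suppose $\mathrm{VI}(G,X)$ has a solution $x^*$ within distance $R$ of $x_0\in X$. Set $\bar m=m$ if $X=\mathbb R^d$, and otherwise*

$$\bar m=\Big\lceil\log\Big(\sqrt{8N}\Big(5e^m+\frac{\|G(x_0)\|}{LR}\Big)\Big)\Big\rceil=O\Big(m+\log\Big(N+\frac{\|G(x_0)\|}{LR}\Big)\Big).$$

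*Then OutlierSolve evaluates $G$ at $O(\bar mN)$ points of $X$, and its output satisfies*

$$\langle G(u),\bar x-u\rangle+\mu\|\bar x-u\|^2\le\frac{L\,(R^2+\|u-x_0\|^2)}{2\gamma^4N}\qquad\text{for all }u\in X.$$

*Proof.* Let $F_i$, $p_i$, and $\rho_i$ be the objects of Section 5 at $y=y_i$. We show by induction that $\|y_i-x^*\|^2\le(1+i/N)R^2$.

Assume this for $i$. The variational inequalities for $p_i$ and $x^*$, together with monotonicity, give

$$\langle p_i-y_i,x^*-p_i\rangle\ge\eta\langle G(p_i),p_i-x^*\rangle\ge0.$$

Hence $\rho_i^2+\|p_i-x^*\|^2\le\|y_i-x^*\|^2\le2R^2$. It follows that $\|F_i(p_i)\|\le5e^mR+\|G(x_0)\|/L$. For $X=\mathbb R^d$ we even have $F_i(p_i)=0$. In both cases, the second condition of (4) holds with parameter $\bar m$ for every $h\ge h_0$.

By Lemma 5.4, the doubling stops no later than the first $h$ with $64h\ge\rho_i^2$. The successful tolerance thus satisfies $h\le h_0+\rho_i^2/32$, and there are at most $2+\rho_i^2/(64h_0)$ trials. Lemma 5.1 with $\Gamma(\alpha)\le2h$ gives, for all $u\in X$,

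$$\eta\sum_j\alpha_j\langle G(x_j),x_j-u\rangle+\frac{\rho_i^2}8\le\frac{R^2}{2N}+\frac12\|u-y_i\|^2-\frac12\|u-y_{i+1}\|^2. \tag{10}$$

For $u=x^*$, the sum on the left is nonnegative, which completes the induction. Summing (10) over $i$ with $u=x^*$ gives $\sum_i\rho_i^2\le8R^2$. So there are at most $3N$ trials in total, each with $O(\bar m)$ evaluations.

For general $u$, use $\langle G(x_j),x_j-u\rangle\ge\langle G(u),x_j-u\rangle+\mu\|x_j-u\|^2$. Sum (10) over $i$, divide by $\eta N$, and apply Jensen's inequality. □

### 6.2 Final Proof

*Proof of Theorem 1.1.* Apply Theorem 6.1 with $X=\mathbb R^d$, $u=x^*$, and $N=\lceil4\kappa/\gamma^4\rceil$. It gives

$$\|\bar x-x^*\|^2\le\frac{\kappa R^2}{\gamma^4N}\le\frac{R^2}4$$

after $O(m\kappa)$ evaluations. Restart from $\bar x$ with radius $R/2$. After $\lceil\log_2(R/\epsilon)\rceil$ runs, the distance is at most $\epsilon$. The arithmetic bound follows from Lemma 5.4. □

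## 7 The Lower Bound

The notation of this section is independent of Sections 4–6.

### 7.1 A Chain with Small Nuclear Norm

Fix an even $n\ge4$, and set

$$\delta=1/n,\qquad\tau=1/n^2,\qquad\ell=\log(1+n^2)>2,\qquad\alpha(t)=\frac{\log(1+t/\tau)}\ell .$$

The function $\alpha$ maps $[0,1]$ onto $[0,1]$. For $p\in\Delta_n$, define the shifted tails $r_i=\delta+\sum_{j>i}p_j$ for $0\le i\le n$, and put

$$\psi_i(p)=r_i\big(\alpha(p_i)-1\big)-2\ell\,r_i\log(r_i/\delta)+2\delta i\qquad(1\le i\le n).$$

The first term makes $\psi$ steep in most coordinates. The second restores monotonicity, and the third orders the coordinates. The map $\psi$ is smooth near $\Delta_n$. Its entries lie in $[-\frac54(1+2\ell^2),\,2]$, so

$$|\psi_i(p)-\psi_j(p)|\le4\ell^2. \tag{11}$$

**Lemma 7.1** (Weighted monotonicity)**.** *Let $p\in\Delta_n$ and $c_i=r_{i-1}/(\ell(p_i+\tau))$. For every $\dot p$ with $\sum_i\dot p_i=0$,*

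$$\langle D\psi(p)\dot p,\dot p\rangle\ge\frac12\sum_ic_i\dot p_i^2.$$

*Moreover, $\sum_i2/c_i\le4\ell^2$.*

*Proof.* Put $\dot r_i=\sum_{j>i}\dot p_j$, so that $\dot r_0=\dot r_n=0$ and $\dot r_{i-1}=\dot r_i+\dot p_i$. Let $\omega_i=1+2\ell(1+\log(r_i/\delta))$. Differentiation gives

$$\langle D\psi\,\dot p,\dot p\rangle=\sum_i\Big[r_i\alpha'(p_i)\dot p_i^2+\alpha(p_i)\dot r_i\dot p_i-\omega_i\dot r_i\dot p_i\Big].$$

We have $-\dot r_i\dot p_i=\frac12(\dot p_i^2+\dot r_i^2-\dot r_{i-1}^2)$. Summation by parts therefore yields

$$-\sum_i\omega_i\dot r_i\dot p_i=\frac12\sum_i\omega_i\dot p_i^2+\frac12\sum_i(\omega_{i-1}-\omega_i)\dot r_{i-1}^2.$$

Here $\omega_i\ge4$, and $\omega_{i-1}-\omega_i=2\ell\log(r_{i-1}/r_i)\ge2\ell p_i/r_{i-1}$.

In the term containing $\alpha(p_i)$, substitute $\dot r_i=\dot r_{i-1}-\dot p_i$. The total coefficient of $\dot p_i^2$ becomes

$$\frac{r_i}{\ell(p_i+\tau)}+\frac{\omega_i}2-\alpha(p_i)\ge\frac{r_i}{\ell(p_i+\tau)}+1\ge c_i.$$

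Thus

$$\langle D\psi\,\dot p,\dot p\rangle-\frac12\sum_ic_i\dot p_i^2\ge\sum_i\Big[\frac{c_i}2\dot p_i^2+\alpha(p_i)\dot p_i\dot r_{i-1}+\frac{\ell p_i}{r_{i-1}}\dot r_{i-1}^2\Big].$$

Each bracket is a nonnegative quadratic form, because

$$\alpha(p_i)^2\le\min\Big\{1,\frac{p_i}\tau\Big\}\le\frac{2p_i}{p_i+\tau}=4\cdot\frac{c_i}2\cdot\frac{\ell p_i}{r_{i-1}}.$$

Finally, $\sum_ip_i/r_{i-1}\le\log(r_0/r_n)=\log(n+1)$ and $\sum_i\tau/r_{i-1}\le1$. Hence $\sum_i2/c_i\le2\ell(\log(n+1)+1)\le4\ell^2$. □

In particular, $\psi$ is strongly monotone on $\Delta_n$. For $y\in\mathbb R^n$, let $P(y)$ be the unique solution of $\mathrm{VI}(\psi-y,\Delta_n)$. Moving mass from coordinate $i$ to coordinate $j$ shows that $p=P(y)$ satisfies

$$p_i>0\quad\Longrightarrow\quad\psi_i(p)-y_i\le\psi_j(p)-y_j\quad\text{for all }j. \tag{12}$$

**Lemma 7.2** (The chain map)**.** *The map $P$ is Lipschitz and monotone, and $\|DP\|_*\le4\ell^2$ almost everywhere. If $|y_j|<\delta/2$ for all $j\ge t$, then $P(y)$ is supported on $\{1,\dots,t\}$.*

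*Proof.* Adding the variational inequalities for $p=P(y)$ and $p'=P(y')$ gives

$$\langle y'-y,p'-p\rangle\ge\langle\psi(p')-\psi(p),p'-p\rangle.$$

Since $\psi$ is strongly monotone, $P$ is Lipschitz and monotone.

Suppose $B=DP(y)$ exists, and put $M=\frac12\mathrm{diag}(c_i)$. Let $y'\to y$ along a direction $u$. Lemma 7.1 gives $\langle u,Bu\rangle\ge\|Bu\|_M^2$, and hence $\|Bu\|_M\le\|u\|_{M^{-1}}$. So $B=M^{-1/2}ZM^{-1/2}$ with $\|Z\|\le1$, and $\|B\|_*\le\mathrm{tr}\,M^{-1}\le4\ell^2$.

For the last claim, let $i$ be the largest index with $p_i>0$, and suppose $i>t$. Then $r_i=\delta$, so $\psi_i(p)\ge2\delta i-\delta$. Also $\psi_{i-1}(p)\le2\delta(i-1)$. Now (12) gives $y_i-y_{i-1}\ge\delta$, a contradiction. □

### 7.2 Hiding the Chain

*Proof of Theorem 1.2.* By rescaling the argument and the value of the map, it suffices to treat

$$\mu=\frac1{16n\ell^2},\qquad R=12\ell^2\sqrt n.$$

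Let $V=(v_1,\dots,v_n)\in\mathbb R^{d\times n}$ have uniformly random orthonormal columns. Define

$$G(x)=2\mu x+\chi(x)\,VP(V^\top x),\qquad\chi(x)=\min\{1,(2-\mu\|x\|)_+\}.$$

*The spectrum.* The cutoff $\chi$ is $\mu$-Lipschitz, and $\|P\|\le1$. So $G$ is Lipschitz, and almost everywhere $DG$ equals $2\mu I+\chi V(DP)V^\top$ plus a matrix of norm at most $\mu$. By Lemma 7.2, $G$ is $\mu$-strongly monotone and

$$\sigma_j(DG)\le3\mu+\frac{4\ell^2}j=\mu\Big(3+\frac{64n\ell^4}j\Big).$$

*The root.* We have $\|x^*\|\le1/(2\mu)$, so $\chi(x^*)=1$ and $x^*=-Vp/(2\mu)$ with $p=P(V^\top x^*)$. By (11) and (12), $p_i-p_j\le8\mu\ell^2=1/(2n)$ for all $i,j$. Every $p_i$ thus lies in $[1/(2n),3/(2n)]$, and

$$4\ell^2\le|\langle v_i,x^*\rangle|\le12\ell^2,\qquad\|x^*\|\le R. \tag{13}$$

*The information in a query.* Fix the randomness of the algorithm. Define $G^{(t)}$ in the same way as $G$, but with the variational inequality solved over the face of $\Delta_n$ supported on $\{1,\dots,t\}$. This map depends only on $v_1,\dots,v_t$.

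Simulate the algorithm, answering its $t$-th query with $G^{(t)}$. Let $x_1,\dots,x_{n/2}$ be the resulting queries, and let $x_{n/2+1}$ be the output. Then $x_t$ depends only on $v_1,\dots,v_{t-1}$. Given these vectors, each $v_j$ with $j\ge t$ is a uniform unit vector in a subspace of dimension at least $d-n$. If $\|x_t\|\le3/\mu$, the spherical cap bound gives

$$\Pr\big[|\langle v_j,x_t\rangle|>\delta/3\big]\le2\exp\Big(-\frac{(d-n)\delta^2\mu^2}{162}\Big).$$

For $d\ge Cn^4\log^5n$, a union bound shows that the following holds with probability at least $3/4$. For every $t$, either $\|x_t\|>3/\mu$, or $|\langle v_j,x_t\rangle|\le\delta/3$ for all $j\ge t$.

On this event, $G$ and $G^{(t)}$ agree near $x_t$. In the first case both equal $2\mu x$, and in the second case this follows from Lemma 7.2. So the simulation coincides with the true run.

If the output has norm above $3/\mu$, its distance to $x^*$ exceeds $2/\mu\ge R$. Otherwise, by (13), it differs from $x^*$ by at least $3\ell^2$ along each of $v_{n/2+1},\dots,v_n$. Its distance to $x^*$ is then at least $3\ell^2\sqrt{n/2}>R/6$. □

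*Proof of Corollary 1.3.* Let $j$ attain the minimum defining $Q$. The upper bound is Theorem 1.1 with $L=\theta_j$ and $m=\lceil j\log(\theta_1/\mu)\rceil$.

For the lower bound, take the largest even $n\ge4$ with $Cn\log^4n\le Q/2$. The maps of Theorem 1.2 then satisfy $\sigma_i(DG)\le3\mu+\mu Q/(2i)\le\theta_i$ for all $i$, and $n=\Omega(Q/\log^4Q)$. If there is no such $n$, then $Q=O(1)$, and it suffices to note that at least one query is necessary. □

## 8 Sparse Systems and Active Coordinates

Under the hypotheses of Theorem 1.4, let $N_i$ be the set of variables of $G_i$. Call coordinate $i$ *stiff* if $G_i$ is not $L$-Lipschitz. Sparsity confines stiffness to a small set, which the algorithm discovers as it runs.

**Lemma 8.1** (Few stiff coordinates)**.** *At most $ks^2$ coordinates are stiff.*

*Proof.* Each $N_i$ meets at most $s^2$ of the sets $N_j$, including itself. If more than $ks^2$ coordinates were stiff, a greedy choice would give $k+1$ of them with disjoint variable sets. Each of these has $\|\nabla G_i\|>L$ on a set of positive measure in its own variables. The inequalities therefore hold simultaneously on a set of positive measure in $\mathbb R^d$. On that set, $DG$ has $k+1$ orthogonal rows of norm above $L$, which contradicts $\sigma_{k+1}(DG)\le L$. □

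*Proof of Theorem 1.4.* It suffices to halve $R$. Set

$$\eta=\frac1{L\sqrt s},\qquad N=\lceil4\sqrt s\,\kappa\rceil,\qquad\nu=\frac R{\sqrt N}.$$

Maintain a set $S$ of active coordinates, initially empty. Starting from $y=x_0$, repeat the following $N$ times.

1. Set $x_i=y_i-\eta G_i(y)$ for $i\notin S$.
2. With these coordinates fixed, find $x_S$ such that $\|x_S-y_S+\eta G_S(x)\|\le\nu$.
3. Test $|G_i(x)-G_i(y)|\le L\|(x-y)_{N_i}\|$ for each $i\notin S$. If any test fails, add all failing coordinates to $S$ and return to Step 2.
4. Record $x$, and replace $y$ by $y^+=y-\eta G(x)$.

*Convergence.* When all tests pass,

$$\|x-y^+\|^2\le\nu^2+\eta^2L^2\sum_i\|(x-y)_{N_i}\|^2\le\nu^2+\|x-y\|^2.$$

Therefore

$$\begin{aligned}2\eta\mu\|x-x^*\|^2&\le2\langle y-y^+,x-x^*\rangle\\&=\|y-x^*\|^2-\|y^+-x^*\|^2+\|x-y^+\|^2-\|x-y\|^2\\&\le\|y-x^*\|^2-\|y^+-x^*\|^2+\nu^2.\end{aligned}$$

Summing shows that $\|y-x^*\|^2\le2R^2$ throughout. It also shows that the average $\bar x$ of the recorded points satisfies $\|\bar x-x^*\|^2\le R^2/(\eta\mu N)\le R^2/4$.

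*Cost.* A coordinate that fails its test is stiff. By Lemma 8.1, $|S|\le ks^2$, and Step 2 is repeated at most $ks^2$ times.

The map $x_S\mapsto x_S-y_S+\eta G_S(x)$ is $1$-strongly monotone and $(2\Lambda/L)$-Lipschitz in $|S|$ variables. For nonempty $S$, it therefore lies in $\mathcal M(1,\lceil|S|\log(2\Lambda/L)\rceil)$. Its residual at $x_S=y_S$ is $O((\Lambda/L)^2R)$, and this residual bounds the distance to its root. So Theorem 1.1 performs Step 2 in $\mathrm{poly}(k,s,\log(\Lambda/\mu))$ operations.

Repeating Step 2 changes only $x_S$, so at most $s|S|$ tests have to be redone. The remaining work is $O(ds)$ per iteration. Multiplying by $N$ and by the number of halvings gives the stated bound. □

## References

[ABB+26] N. Amsel, Y. Baumann, P. Beckman, et al. Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394, 2026.

[AL86] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

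[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BSHL14] J. Bardsley, A. Solonen, H. Haario, and M. Laine. Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems. *SIAM Journal on Scientific Computing*, 36, 2014.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[CT06] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[DS25] M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

[DY24] M. Dereziński and J. Yang. Solving dense linear systems faster than via preconditioning. In *STOC*, 2024.

[FG26] I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

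[FP03] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[Gla26] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Kor76] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12, 1976.

[LNPY26] Y. P. Liu, H.-A. Nguyen, R. Peng, and J. Yang. Faster solvers for sparse systems with large spectral outliers. Manuscript, 2026.

[LZ26] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680, 2026.

[LZX+23] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

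[MS10] R. Monteiro and B. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20, 2010.

[Nem04] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15, 2004.

[NOR10] A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[SS99] M. Solodov and B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7, 1999.

[TKE88] S. Tarasov, L. Khachiyan, and I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37, 1988.

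[WS17] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[ZS25] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

## A Comparison Accounting

**Conjugate gradients.** If $G(x)=Ax-b$, then all but $k$ eigenvalues of $A^\top A$ lie in $[\mu^2,\kappa^2\mu^2]$, and the others are larger. Multiply the Chebyshev residual polynomial for this interval by a factor $1-t/\sigma_j(A)^2$ for each outlier. These factors have modulus at most $1$ on the interval. So $O(k+\kappa\log(\Lambda R/(\mu\epsilon)))$ products with $A$ and $A^\top$ suffice in exact arithmetic. For the profile $\theta_j=\mu(6+Kj^{-a})$, choosing $k$ of order $K^{1/(1+a)}$ gives the bound quoted in the introduction.

**Extragradient.** With step size $\Theta(1/\Lambda)$, the averaged iterate after $N$ steps satisfies $\mu\|\bar x-x^*\|^2=O(\Lambda R^2/N)$. Restarting gives $O((\Lambda/\mu)\log(R/\epsilon))$ evaluations.

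**Cutting planes.** Run the center-of-gravity method on the ball of radius $R$ about $x_0$. After $O(d\log(\Lambda R/(\mu\epsilon)))$ queries, it yields weights $\alpha$ with $\sum_j\alpha_j\langle G(x_j),x_j-u\rangle\le\mu\epsilon^2$ for all $u$ in the ball [NOR10]. Taking $u=x^*$ shows that $\sum_j\alpha_jx_j$ is within $\epsilon$ of the root.
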